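# Deterministic Tracking with an Unknown Period: A Sharp Threshold at Contraction Factor 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** An update that contracts by a factor $C$, in any norm, tracks the solutions of a time-varying variational inequality with squared error at most $(1-C)^{-2}$ times their quadratic path length, plus a constant. For nearly periodic solutions with a known period, the path length may be measured from one period to the next. We ask what happens to this coefficient when only an upper bound $K$ on the period is known. We consider deterministic algorithms that apply the update once per round on a compact convex domain.

In the Euclidean norm, the coefficient $(1-C)^{-2}$ is still achievable. In the worst case over norms, domains and $K$, the infimum of the achievable coefficients is exactly $(1-3C)^{-2}$ if $C<1/3$, and is infinite if $C\ge 1/3$. The lower bound already holds for value iteration in the sup norm, in dimension polynomial in $K$. For fixed $C>1/3$ and $q\le K$ simultaneous evaluations per round, the worst-case coefficient is of order $K/q$, up to a factor $\log^2K$. The lower bounds use drifting solutions and do not cover exactly periodic ones.

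## 1 Introduction and setting.

Many iterations for variational inequalities (VIs) move every point closer to the solution by a fixed factor. Hadiji, Sachs and Guzmán (2024), henceforth HSG, show that this property alone suffices to track a slowly moving solution. Their argument needs neither monotonicity nor a particular norm. They also track periodic solutions of unknown period, this time using strong monotonicity and Euclidean geometry. We determine how far the two results can be merged: does contraction still imply tracking when the period is unknown?

**Formal setting.** Let $\mathcal Z\subset\mathbb R^d$ be compact and convex, with diameter $D>0$ in a norm $\|\cdot\|$, and let $C\in(0,1)$. An *instance* is a sequence of maps $\Phi_t:\mathcal Z\to\mathcal Z$ and points $Z_t^\star\in\mathcal Z$ such that
$$\|\Phi_t(Z)-Z_t^\star\|\le C\|Z-Z_t^\star\|\qquad\text{for all }Z\in\mathcal Z. \tag{1}$$
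This is Definition 2.1 of HSG, with $\Phi_t$ the update for the $t$-th VI and $Z_t^\star$ its solution. Conversely, for any continuous such $\Phi_t$, the point $Z_t^\star$ is the unique solution of the VI on $\mathcal Z$ with operator $F_t=\mathrm{Id}-\Phi_t$. Evaluating $F_t$ is then the same as evaluating $\Phi_t$.

In round $t$, an algorithm predicts $Z_t\in\mathcal Z$ and then observes $Y_t=\Phi_t(Z_t)$. An algorithm with *$q$ simultaneous evaluations* chooses $q$ points of $\mathcal Z$, one of which is $Z_t$, and then observes their images. Unless we say otherwise, $q=1$. All algorithms are deterministic, and their memory and running time are unrestricted.

The tracking error and the quadratic path length at lag $k$ are
$$\tau_T=\sum_{t=1}^T\|Z_t-Z_t^\star\|^2,\qquad P_T^{(k)}=\sum_{t=k+1}^T\|Z_t^\star-Z_{t-k}^\star\|^2 .$$
The tame problems of HSG have sublinear $P_T^{(1)}$, and their $k$-periodic problems have $P_T^{(k)}=0$.

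If $k$ is known, one can run the *cyclic iteration* $Z_t=Y_{t-k}$, with the first $k$ predictions arbitrary. Write $e_t=\|Z_t-Z_t^\star\|$. By (1) and convexity of the square, $e_t^2\le Ce_{t-k}^2+\|Z_t^\star-Z_{t-k}^\star\|^2/(1-C)$. Summing gives
$$\tau_T\le\frac{P_T^{(k)}}{(1-C)^2}+\frac{kD^2}{1-C}, \tag{2}$$
which is Theorem 2.1 of HSG applied to each residue class modulo $k$. We seek such a bound for all $k\in[K]=\{1,\dots,K\}$ at once.

**Definition 1.1 (Coefficient).** An algorithm *has coefficient* $A\ge0$ if there is $B<\infty$ such that
$$\tau_T\le A\,P_T^{(k)}+B\qquad\text{for all instances, all }T\text{ and all }k\in[K].$$
The algorithm and $B$ may depend on $\mathcal Z$, the norm, $C$, $K$ and $q$. Take the infimum of $A$ over algorithms with $q$ simultaneous evaluations, and then the supremum over dimensions, norms and domains. We call the result $\Gamma_{K,q}(C)$.

Since $B$ is arbitrary, a one-time cost of finding the period does not affect the coefficient.

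**Summary of contributions.**

1. Section 2 gives upper bounds. For $C<1/3$, every coefficient above $(1-3C)^{-2}$ is achievable in every norm. In the Euclidean norm, $(1-C)^{-2}$ is achievable for every $C$.
2. Section 3 contains the main result, a matching lower bound for Bellman operators in the sup norm. Together, the bounds give
$$\lim_{K\to\infty}\Gamma_{K,1}(C)=\begin{cases}(1-3C)^{-2}&\text{if }C<1/3,\\ \infty&\text{if }C\ge1/3.\end{cases} \tag{3}$$
3. Section 4 determines the growth above the threshold. For $C>1/3$, large $K$ and an absolute constant $c$,
$$\frac{(3C-1)K}{c\,q\log^2K}\le\Gamma_{K,q}(C)\le\frac{64\lceil 2K/q\rceil}{(1-C)^4}. \tag{4}$$
Thus a worst-case coefficient independent of $K$ requires almost one simultaneous evaluation per candidate period.

| Setting | Factor | Evaluations | Best coefficient | Result |
|---|---|---|---|---|
| Any norm | $C<1/3$ | $1$ | $\le(1-3C)^{-2}$ | Theorem 2.1 |
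| Euclidean norm | any $C$ | $1$ | $\le(1-C)^{-2}$ | Theorem 2.2 |
| Any norm | any $C$ | $q\le K$ | $O(K/q)$ | Theorem 2.3 |
| Sup norm, Bellman operators | $C<1/3$ | $1$ | $\ge(1-3C)^{-2}-o(1)$ | Theorem 3.1 |
| Sup norm, Bellman operators | $C\ge1/3$ | $1$ | $\Omega(K^{1/3}/\log K)$ | Theorem 3.1 |
| Sup norm, Bellman operators | $C\ge1/2$ | $1$ | $\Omega(K/\log K)$ | Theorem 3.1 |
| Sup norm on a polytope | $C>1/3$ | $q$ | $\Omega(K/(q\log^2K))$ | Theorem 4.1 |

*Table 1: Bounds on the infimum of the coefficients of deterministic algorithms, for fixed $C$ and $K\to\infty$. In the lower bounds, the dimension is polynomial in $K$ and $q$.*

**Remark 1.1 (Where the 3 comes from).** Suppose the errors have size $\rho$ and the drift is negligible. Observations one true period apart can then differ by $2C\rho$. A wrong lag $i$ with $\|Y_t-Y_{t-i}\|\le2C\rho$ therefore looks as good as the true one. But its prediction $Y_{t-i}$ can be at distance $3C\rho$ from $Z_t^\star$, so the error need not shrink when $3C\ge1$. The lower bound must sustain this situation indefinitely, against algorithms that combine past observations in arbitrary ways.

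### 1.1 Related work.

The closest work is HSG. Their Theorem 2.2 shows that $(1-C)^{-2}$ is tight for one particular contractive algorithm. For unknown periods, their Theorems 3.1 and 3.2 treat strongly monotone operators and give tracking bounds for exactly periodic solutions. The first uses one evaluation per round and the second uses order $K$. In both, the dependence on $K$ is an additive logarithmic term. We show that under (1) alone, the dependence can be multiplicative and polynomial.

Mokhtari et al. (2016) use contraction to analyze online gradient descent. Bernstein and Dall'Anese (2018) track fixed points in general norms, including a load-flow map that contracts in the sup norm. Madden et al. (2020) prove tracking lower bounds for first-order methods in Hilbert space. Khodadadian (2026) extends the bound of HSG to noisy affine contractions in inner-product norms and proves lower bounds caused by noise. That paper also aggregates over step sizes, using one evaluation per tracker and an additional observation of the target. Chen et al. (2024) study the query complexity of a single sup-norm contraction. These papers do not consider an unknown period, and we know of no earlier lower bound on its cost for contractive tracking.

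Our upper bounds adapt standard aggregation methods. The lower bounds use resisting oracles in the sense of Nemirovsky and Yudin (1983). Two combinatorial ingredients are borrowed, and we credit them in Section 3.2.

## 2 Tracking by aggregation.

We use the guarantee for Hedge of Freund and Schapire (1997, Theorem 2). Consider at most $K$ experts with losses $\ell_{t,i}\in[0,D^2]$. For $\lambda>0$, use weights $p_{t,i}\propto\exp(-\lambda D^{-2}\sum_{s<t}\ell_{s,i})$, and put $\hat\ell_t=\sum_ip_{t,i}\ell_{t,i}$. Then for every expert $k$,
$$\sum_t\hat\ell_t\le\frac{\lambda\sum_t\ell_{t,k}+D^2\log K}{1-e^{-\lambda}}\le(1+\lambda)\Big(\sum_t\ell_{t,k}+\frac{D^2\log K}{\lambda}\Big). \tag{5}$$

**Theorem 2.1.** *Let $C<1/3$. For every norm, domain and $K$, and every $A>(1-3C)^{-2}$, some algorithm with one evaluation per round has coefficient $A$.*

*Proof.* For $s\le0$, let $Y_s$ be an arbitrary point of $\mathcal Z$. Run Hedge with losses $\ell_{t,i}=\|Y_t-Y_{t-i}\|^2$, and predict $Z_t=\sum_ip_{t,i}Y_{t-i}$. By (1) and convexity,
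$$(1-C)^2e_t^2\le\|Z_t-Y_t\|^2\le\hat\ell_t.$$
For $t>k$, we also have $\|Y_t-Y_{t-k}\|\le Ce_t+\|Z_t^\star-Z_{t-k}^\star\|+Ce_{t-k}$. Minkowski's inequality and (5) give
$$\frac{1-C}{\sqrt{1+\lambda}}\sqrt{\tau_T}\le2C\sqrt{\tau_T}+\sqrt{P_T^{(k)}}+D\sqrt K+D\sqrt{(\log K)/\lambda}.$$
For small $\lambda$, the number $\theta=(1-C)/\sqrt{1+\lambda}-2C$ is positive. Rearrange and square, using $(x+y)^2\le(1+\lambda)x^2+(1+1/\lambda)y^2$. This gives coefficient $(1+\lambda)/\theta^2$, which tends to $(1-3C)^{-2}$ as $\lambda\to0$. ∎

The next two results hold for every $C$ and are proved in Appendix A. In the Euclidean norm, one evaluation can update the iterates of all candidate periods. In a general norm, we fall back on trying the candidates in batches.

**Theorem 2.2.** *In the Euclidean norm, some algorithm with one evaluation per round satisfies, for all $T$ and $k\in[K]$,*
$$\tau_T\le\frac{P_T^{(k)}}{(1-C)^2}+\frac{kD^2}{1-C}+\frac{4D^2\log K}{(1-C)^2}.$$

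**Theorem 2.3.** *For every norm, domain, $K$ and $q\ge1$, some algorithm with $q$ simultaneous evaluations has coefficient $64\lceil2K/q\rceil(1-C)^{-4}$.*

## 3 Main negative result: the threshold.

In this section and the next, $\|\cdot\|$ is the sup norm. We write $x_+=\max(x,0)$.

A *Bellman operator with discount $C$* is a map $v\mapsto r+C\,\Pi v$, where $\Pi$ is a row-stochastic matrix. It is $C$-Lipschitz, and its fixed point is the value function of a Markov reward process. Applying it is one step of value iteration.

**Theorem 3.1.** *There are absolute constants $c$ and $K_0$ such that the following holds for $K\ge K_0$ and deterministic algorithms with one evaluation per round.*

*(i) For every $C\in(0,1)$, there is $d\le K^2$ such that every coefficient $A$ achievable on $[-1,1]^d$ satisfies*
$$A\ge\frac{1}{(1-3C)_+^2+cK^{-1/3}\log K}.$$

*(ii) For every $C\in[1/2,1)$, there is $d\le K^4$ such that every coefficient $A$ achievable on $[-1,1]^d$ satisfies $A\ge K/(c\log K)$.*

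*Both bounds hold even if every $\Phi_t$ is required to be a Bellman operator with discount $C$.*

Part (i) and Theorem 2.1 give (3).

### 3.1 Adversaries that work in blocks.

The adversary keeps a whole set of periods compatible with its answers. It chooses among them only at the end.

**Lemma 3.1.** *Fix a nonempty $S\subseteq[K]$, an integer $n$, and a subset of $\mathcal Z$ of diameter at most $\Delta$. Suppose an adversary can answer any $n$ rounds of queries online and afterwards exhibit, for each $k\in S$, maps $\Phi_1^k,\dots,\Phi_n^k$ that satisfy (1) and agree with all its answers. Suppose their fixed points $z_t^k$ lie in the given subset and satisfy*
$$\|Z_t-z_t^k\|\ge\rho\ \text{ for all }t,k,\qquad\frac1{|S|}\sum_{k\in S}\sum_{t=k+1}^n\|z_t^k-z_{t-k}^k\|^2\le n\sigma.$$
*Then every achievable coefficient satisfies $A\ge\rho^2/(\sigma+K\Delta^2/n)$, even on instances made only of such maps.*

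*Proof.* Play consecutive blocks up to a multiple $T$ of $n$. For each $k\in S$, concatenate the maps exhibited for $k$. The algorithm is deterministic, so it makes the same predictions on all these instances. Hence $\tau_T\ge T\rho^2$ on each of them.

In each block, at most $K$ rounds $t$ have $t-k$ outside the block. Averaging over $k$, the instance for some $k$ has $P_T^{(k)}\le T(\sigma+K\Delta^2/n)$. Substitute in Definition 1.1, divide by $T$, and let $T\to\infty$. ∎

### 3.2 Two combinatorial lemmas.

The first lemma provides periods with no short linear relations. It combines Erdős's parabola with no three collinear points (see Roth, 1951) with digit encoding as in Behrend (1946). The second is a greedy covering argument of the kind used by Fortnow and Santhanam (2011). Both are proved in Appendix B.

**Lemma 3.2.** *For large $K$, there is $S\subseteq[K]$ of size $M\in[K^{1/3}/18,K^{1/3}]$ with the following property. If $i,j,k\in S$ are distinct and $\alpha_1i+\alpha_2j+\alpha_3k=0$, with integer coefficients of absolute value at most $3\lceil\sqrt M\rceil$, then $\alpha_1=\alpha_2=\alpha_3=0$.*

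**Lemma 3.3.** *Let $|S|=M\ge2$, and let $X_{ij}$ be real numbers indexed by distinct $i,j\in S$. There are an entry $a$ of $X$ and a set $Q\subseteq S$, with $|Q|\le2\lceil\log_2M\rceil+1$, such that each $k\notin Q$ has $i,j\in Q$ with*
$$X_{kj}\le a\le X_{ik}.$$

### 3.3 The construction.

We prove both parts of Theorem 3.1 together, with these parameters.

- In case (i), $h=2$, $\rho=\max(3,1/C)$, and $S$ is given by Lemma 3.2.
- In case (ii), $h=1$, $\rho=2$, and $S$ is the set of primes in $(K/2,K]$.

In both cases $C\rho\ge1$. Set
$$M=|S|,\quad m=\lceil\sqrt M\rceil,\quad n=KM,\quad\delta=\rho-h-1,\quad\beta=\max(\delta,\rho/m).$$
For distinct $i,j\in S$ and $b,b'\in[m]$, we have $bi\ne b'j$. This follows from Lemma 3.2 in case (i), and from primality and $m<K/2$ in case (ii).

The coordinates are the triples $\xi=(t,i,j)$, with $t\in[n]$ and distinct $i,j\in S$. Thus $d\le KM^3$, which gives the stated dimensions. We work on $\mathcal Z=[-R,R]^d$, where $R=\rho(1+C)/(1-C)$. Rescaling to $[-1,1]^d$ preserves coefficients and Bellman operators.

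Before round $t$, coordinate $(t,i,j)$ will be high along lag $i$ and low along lag $j$. The two lags thus give conflicting advice about round $t$. The adversary settles these conflicts after seeing the prediction.

**Choices in round $t$.** Put $X_{ij}=Z_t(t,i,j)$. The adversary chooses a level $a_t$ and a small exceptional set $Q_t\subset S$. For each $k\notin Q_t$, it chooses an *upper coordinate* $\xi^+_{t,k}=(t,k,j)$ and a *lower coordinate* $\xi^-_{t,k}=(t,i,k)$, with $i\in Q_t$ and
$$Z_t(\xi^+_{t,k})\le a_t\le Z_t(\xi^-_{t,k}). \tag{6}$$

- In case (i), it uses Lemma 3.3, which also gives $j\in Q_t$.
- In case (ii), it takes $a_t=\max_i\min_{j\ne i}X_{ij}$, and $Q_t$ consists of one maximizing $i$. Every row has an entry at most $a_t$, and every entry of row $i$ is at least $a_t$, so (6) can be met.

For large $K$, we have $Q_t\ne S$. No coordinate is both upper and lower, because its first period lies outside $Q_t$ in one case and inside $Q_t$ in the other.

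**Answers.** Define vectors $w_s$ as follows. For $\xi=(t,i,j)$ and every $b\in[m]$:

- set $w_{t-bi}(\xi)=h$ and $w_{t-bj}(\xi)=-h$;
- if $\xi$ is an upper coordinate, set $w_t(\xi)=\rho-1$ and $w_{t+bi}(\xi)=h$;
- if $\xi$ is a lower coordinate, set $w_t(\xi)=-(\rho-1)$ and $w_{t+bj}(\xi)=-h$.

All other entries are zero, and times outside $[n]$ are ignored. No entry is assigned twice. The vector $w_s$ depends only on choices made in rounds up to $s$. The answer in round $s$ is
$$Y_s=w_s+Ca_s\mathbf 1 .$$
It lies in $\mathcal Z$, since $\rho+CR\le R$.

### 3.4 Explaining the answers with each period.

Say that $z\in[-\rho,\rho]^d$ *fits round $s$* if $\|z-w_s\|\le1$ and, for some $k\notin Q_s$,
$$z(\xi^+_{s,k})=\rho,\qquad z(\xi^-_{s,k})=-\rho.$$

**Lemma 3.4.** *If $z$ fits round $s$, then $\|Z_s-z\|\ge\rho$. Moreover, some Bellman operator $\Phi:\mathcal Z\to\mathcal Z$ with discount $C$ satisfies $\Phi(z)=z$ and $\Phi(Z_s)=Y_s$.*

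*Proof.* By (6), the vector $Z_s-z$ has one entry at most $a_s-\rho$ and another at least $a_s+\rho$. This proves the first claim.

Every entry of $(Y_s-z)/C$ is within $1/C\le\rho$ of $a_s$, so it is a convex combination of those two entries. Hence $Y_s-z=C\,\Pi(Z_s-z)$ for a row-stochastic matrix $\Pi$. Take $\Phi(v)=z+C\,\Pi(v-z)$. It maps $\mathcal Z$ into itself because $\rho+C(R+\rho)=R$. ∎

**Lemma 3.5.** *For each $k\in S$, there are $v_1^k,\dots,v_n^k\in[-\rho,\rho]^d$ such that $\|v_u^k-v_{u-k}^k\|\le\beta$ for $k<u\le n$, and $v_u^k$ fits round $u$ whenever $k\notin Q_u$.*

*Proof in case (ii).* On each coordinate $\xi^\pm_{t,k}$, set
$$v^k_{t+bk}(\xi^\pm_{t,k})=\pm2(1-|b|/m)_+\qquad(b\in\mathbb Z).$$
Set all other entries to zero. Increments at lag $k$ are at most $2/m=\beta$, and the peaks are $\pm\rho$. Every entry of $w_u$ lies in $[-1,1]$. Wherever $v_u^k$ is nonzero, $w_u$ equals $\pm1$ with the same sign. Hence $\|v_u^k-w_u\|\le1$.

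*Proof in case (i).* Fix $k$ and a coordinate $\xi=(t,i,j)$. Let
$$I^+=\{s\in[n]:k\notin Q_s,\ w_s(\xi)>0\},\qquad I^-=\{s\in[n]:k\notin Q_s,\ w_s(\xi)<0\}.$$

*Step 1: opposite signs are far apart.* We claim that if $s\in I^+$ and $s'\in I^-$ are congruent modulo $k$, then $|s-s'|>2mk$.

Write $s=t+bi$ and $s'=t+b'j$, with $|b|,|b'|\le m$. If the claim fails, then $bi-b'j=\gamma k$ for an integer $\gamma$ with $|\gamma|\le2m$. We apply Lemma 3.2, which also covers two-term relations since $M\ge3$.

- If $k\notin\{i,j\}$, then $b=b'=0$. This contradicts $s\ne s'$.
- If $k=i$, then $(b-\gamma)i=b'j$, so $b'=0$ and $t\in I^-$. Thus $\xi$ is a lower coordinate, and $k=i\in Q_t$. This contradicts $t\in I^-$.
- If $k=j$, then $bi=(b'+\gamma)j$, so $b=0$ and $t\in I^+$. Thus $\xi$ is an upper coordinate, and $k=j\in Q_t$. This contradicts $t\in I^+$.

*Step 2: the path.* For $s\in I^+\cup I^-$, put $H_s=|w_s(\xi)|-1$, with one exception: put $H_t=\rho$ if $\xi$ is $\xi^+_{t,k}$ or $\xi^-_{t,k}$. All these heights lie in $[1,\rho]$. Place a tent of height $H_s$ at each such $s$, and define
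$$f^\pm(u)=\max_{\substack{s\in I^\pm\\ s\equiv u\ (\mathrm{mod}\ k)}}\Big(H_s-\beta\frac{|u-s|}{k}\Big)_+,\qquad v_u^k(\xi)=f^+(u)-f^-(u).$$
An empty maximum is zero. Each of $f^\pm$ takes values in $[0,\rho]$ and has increments at most $\beta$ at lag $k$.

Since $m\beta\ge\rho$, a tent is nonzero only within distance $(m-1)k$ of its center. By Step 1, on each pair $\{u-k,u\}$ one of $f^+$ and $f^-$ vanishes at both points. The same holds at each single point $u$. This proves the increment bound. It also shows that $v_t^k(\xi^\pm_{t,k})=\pm\rho$.

*Step 3: distance to $w_u$.* Let $k\notin Q_u$. We treat the case $f^-(u)=0$, as the case $f^+(u)=0$ is symmetric. Then $u\notin I^-$, so $w_u(\xi)\ge0$.

If $w_u(\xi)>0$, the tent centered at $u$ gives $f^+(u)\ge w_u(\xi)-1$. If $w_u(\xi)=0$, this inequality is trivial. It remains to check that each tent in $f^+$ is at most $w_u(\xi)+1$ at $u$.

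- A tent centered at $s\ne t$ has height $1$.
- An ordinary tent centered at $t$ has height $\rho-2=1+\delta$. It equals $w_t(\xi)-1$ at $t$. Elsewhere it is at most $1$, since $\beta\ge\delta$.
- The tent of height $\rho$ occurs only if $\xi=\xi^+_{t,k}$. It equals $w_t(\xi)+1$ at $t$. At the other points of its support, it is at most $\rho-\delta=3$, while $w_u(\xi)=2$.

Hence $|v_u^k(\xi)-w_u(\xi)|\le1$, and $v_u^k$ fits round $u$. ∎

*Conclusion of the proof of Theorem 3.1.* If $k\notin Q_s$, set $z_s^k=v_s^k$. Otherwise, choose any $k'\notin Q_s$ and set $z_s^k=v_s^{k'}$. Every $z_s^k$ fits round $s$, so Lemma 3.4 supplies the maps and the distance bound required by Lemma 3.1.

The increment $\|z_s^k-z_{s-k}^k\|$ is at most $\beta$, unless $k\in Q_s\cup Q_{s-k}$, in which case it is at most $2\rho$. Let $\nu$ be the bound on $|Q_s|$. Lemma 3.1 applies with $\sigma=\beta^2+8\rho^2\nu/M$ and $\Delta=2\rho$, and gives
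$$\frac1A\le\frac{\beta^2}{\rho^2}+\frac{8\nu+4}{M}\le\frac{\delta^2}{\rho^2}+\frac{8\nu+5}{M}.$$

In case (i), $\delta/\rho=(1-3C)_+$, $\nu=2\lceil\log_2M\rceil+1$, and $M\ge K^{1/3}/18$. This is the stated bound.

In case (ii), $\delta=0$ and $\nu=1$, so $A\ge M/13$. By the prime number theorem, $M\sim K/(2\log K)$. ∎

## 4 Simultaneous evaluations above the threshold.

Theorem 3.1 gives a nearly linear bound for $C\ge1/2$. On a suitable polytope, such a bound holds for every $C>1/3$, and it extends to several evaluations.

**Theorem 4.1.** *There are absolute constants $c$ and $K_0$ such that the following holds. Let $C\in(1/3,1)$, $K\ge K_0$ and $q\ge1$. There is a polytope of dimension $O(qK^3/(3C-1))$ on which, in the sup norm, every coefficient $A$ of a deterministic algorithm with $q$ simultaneous evaluations satisfies*
$$A\ge\frac{(3C-1)K}{c\,q\log^2K}.$$
*This holds even if every $\Phi_t$ is required to be $C$-Lipschitz.*

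Together with Theorem 2.3, this proves (4). The polytope prevents a query from being large on many groups of coordinates. The adversary answers after seeing the queries, so it needs to raise only one coordinate in a group.

*Proof.* Put $\eta=3C-1\in(0,2)$ and $\rho=3-\eta$. Then $C\rho=C(4-3C)\ge1$. Let $S$ be the set of primes in $(K/2,K]$. Put $M=|S|$, $n=KM$ and $N=\lceil6/\eta\rceil$. Let $m$ be the power of two in $(K/4,K/2]$.

**The domain.** Coordinates come in groups of size $N$. The groups are indexed by $g=(r,t,k,L)$, with $r\in[q]$, $t\in[n]$, $k\in S$ and $L\in\{1,2,4,\dots,m\}$. The dimension is at most $qKM^2N\log_2K=O(qK^3/\eta)$.

Write $\bar x(g)$ for the mean of $x$ over group $g$. Define
$$E(r,t,k,L)=\{t-bk:1\le b<L\},$$
$$\mathcal Z=\Big\{x\in[0,3]^d:\ \sum_{k\in S}\big(\bar x(r,t,k,L)-\eta/2\big)_+\le2(L-1)\ \text{ for all }r,t,L\Big\}.$$
A single coordinate contributes at most $3/N\le\eta/2$ to the mean of its group.

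**Marking.** Let $x$ be the $r$-th query of round $t$. For $k\in S$, let $L_{r,t,k}$ be the largest $L$ with $\bar x(r,t,k,L)\le\eta$. It exists, because the constraint for $L=1$ forces the mean to be at most $\eta/2$. In that group, *mark* one coordinate $\xi_{r,t,k}$ with $x(\xi_{r,t,k})\le\eta$.

If $L_{r,t,k}=L<m$, then $\bar x(r,t,k,2L)>\eta$. Since $x\in\mathcal Z$, this happens for at most $8L/\eta$ values of $k$. Using $M/m\le4\le8/\eta$, we get
$$\sum_{k\in S}\frac1{L_{r,t,k}}\le\frac8\eta\log_2m+\frac Mm\le\frac8\eta\log_2K. \tag{7}$$

**Answers.** All queries of round $s$ receive the same answer $Y_s$. For a coordinate $\xi$ in group $g$, set $Y_s(\xi)=2$ if $s\in E(g)$, or if $\xi$ was marked in round $s$ or earlier. Otherwise set $Y_s(\xi)=0$.

For fixed $r,t,L$, at most $L-1$ periods $k$ satisfy $s\in E(r,t,k,L)$. Each of these groups has mean $2$. Every other group has at most one nonzero coordinate. Thus $Y_s\in\mathcal Z$.

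**Solutions.** After the block, define $z_u^k$ for $k\in S$ and $u\in[n]$ as follows.

- On an unmarked coordinate of group $g$, the value is $1$ if $E(g)$ contains an integer congruent to $u$ modulo $k$. Otherwise it is $0$.
- On a marked coordinate $\xi_{r,t,k}$, when $u=t-bk$ with $b\in\mathbb Z$, the value is
$$1+2\min\{1,(1-b/L_{r,t,k})_+\}.$$
- In all remaining cases the coordinate is marked, and the value is $1$.

We first check that $z_u^k\in\mathcal Z$. Fix $r,t,L$. For each $1\le b<L$, the congruence $t-bk'\equiv u\pmod k$ has at most one solution $k'\in S$. Indeed, $k$ is prime, $b<k$, and the elements of $S$ are distinct modulo $k$. So at most $L-1$ of the groups $(r,t,k',L)$ have nonzero unmarked coordinates. Their means are at most $1+\eta/2$, and the other means are at most $\eta/2$. The constraint follows.

Next, $\|Y_u-z_u^k\|\le1$. A value $1$ is within distance $1$ of both possible entries of $Y_u$. A value $0$ occurs only on an unmarked coordinate with $u\notin E(g)$, where $Y_u$ is $0$. A value in $(1,3]$ occurs only on $\xi_{r,t,k}$ with $u=t-bk$ and $b<L_{r,t,k}$. Then $u\in E(g)$ or $u\ge t$, so $Y_u$ is $2$ there.

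Finally, $z_t^k(\xi_{r,t,k})=3$ for every $r$. Hence every query of round $t$ is at distance at least $\rho$ from $z_t^k$.

**Maps and path length.** Define
$$\Phi_t^k(x)=z_t^k+\min\{1,\|x-z_t^k\|/\rho\}\,(Y_t-z_t^k).$$
This map takes values in $\mathcal Z$ by convexity. It has Lipschitz constant at most $1/\rho\le C$, fixes $z_t^k$, and sends all $q$ queries to $Y_t$.

Along a residue class modulo $k$, only the coordinates $\xi_{r,t,k}$ of $z^k$ change. With $L=L_{r,t,k}$, such a coordinate makes at most $L$ steps in total, each of size $2/L$. Its squared increments therefore sum to at most $4/L$.

Bound the squared sup norm by the sum of the squared coordinates, and use (7). Lemma 3.1 then applies with $\sigma=32q\log_2K/(\eta M)$ and $\Delta=3$. Since $\rho\ge1$ and $\eta<2$,
$$A\ge\frac{\rho^2}{\sigma+9/M}\ge\frac{\eta M}{50\,q\log_2K}.$$
The estimate $M\sim K/(2\log K)$ completes the proof. ∎

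**Remark 4.1 (Successive evaluations).** It matters that the evaluations are simultaneous. Applying $\Phi_t$ successively $j$ times within a round replaces $C$ by $C^j$. By Theorem 2.1, any $j$ with $C^j<1/3$ gives a coefficient independent of $K$. At $C=1/2$, two successive evaluations suffice, whereas the worst case requires $\Omega(K/\log^2K)$ simultaneous ones.

## 5 Discussion, limitations and future work.

With a known period, every contraction factor below $1$ gives a coefficient independent of the norm and the period. With an unknown period and one evaluation per round, deterministic algorithms keep such a guarantee exactly when $C<1/3$. For $C>1/3$, trying the periods in turn is optimal in the worst case, up to $\log^2K$ and factors depending on $C$.

The lower bounds concern the coefficient of the path length, not the exponent of $T$. They use drifting solutions and a dimension that grows with $K$, and we do not claim that the hard operators are monotone. They therefore do not conflict with the periodic results of HSG. The proofs also choose the instance after observing the predictions, so they do not apply to randomized algorithms. We do not know whether randomization removes the threshold.

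Two polynomial gaps remain. One is at $C=1/3$. The other is on cubes, and in particular for Bellman operators, when $1/3<C<1/2$. In both cases, our bounds place the worst-case coefficient between orders $K^{1/3}/\log K$ and $K$.

## Appendix A. Proofs for Section 2.

### A.1 Proof of Theorem 2.2.

We adapt the surrogate updates of HSG (Theorem 3.1). The weights are of the kind used in MetaGrad (van Erven et al., 2021).

For each $i\in[K]$, maintain points $U_t^i\in\mathcal Z$, arbitrary for $t\le i$. Predict $Z_t=\sum_ip_{t,i}U_t^i$. With $g_t=Y_t-Z_t$ and $v_{t,i}=U_t^i-Z_t$, set
$$U^i_{t+i}=\mathrm{Proj}_{\mathcal Z}(Y_t+Cv_{t,i}),\qquad G_{t,i}=2\langle g_t,v_{t,i}\rangle-(1-C)\|v_{t,i}\|^2.$$
The weights are $p_{t,i}\propto\exp(\lambda\sum_{s<t}G_{s,i})$, with $\lambda=(1-C)/(4D^2)$.

The numbers $x_i=2\lambda\langle g_t,v_{t,i}\rangle$ satisfy $|x_i|\le1/2$ and $x_i^2\le\lambda(1-C)\|v_{t,i}\|^2$. Hence
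$$e^{\lambda G_{t,i}}\le e^{x_i-x_i^2}\le1+x_i.$$
Since $\sum_ip_{t,i}x_i=0$, the sum of the unnormalized weights never increases. It starts at $K$, so $\sum_{t\le T}G_{t,k}\le(\log K)/\lambda$.

Fix $k$, and write $x=Z_t-Z_t^\star$ and $v=v_{t,k}$. By (1), $\|x+g_t\|\le C\|x\|$. Since the projection is nonexpansive,
$$\begin{aligned}\|U^k_{t+k}-Z_t^\star\|^2&\le C^2\|x\|^2+2C\langle x+g_t,v\rangle+C^2\|v\|^2\\&=C\big(\|x+v\|^2-(1-C)\|x\|^2+G_{t,k}\big).\end{aligned}$$
Here $x+v=U_t^k-Z_t^\star$. The inequality $\|y+y'\|^2\le\|y\|^2/C+\|y'\|^2/(1-C)$ now gives
$$\|U^k_{t+k}-Z^\star_{t+k}\|^2\le\|U_t^k-Z_t^\star\|^2-(1-C)e_t^2+G_{t,k}+\frac{\|Z^\star_{t+k}-Z_t^\star\|^2}{1-C}.$$
This holds with any point in place of $Z^\star_{t+k}$. When $t+k>T$, use $Z_t^\star$ in its place. Summing over $t\le T$ yields
$$(1-C)\tau_T\le kD^2+\frac{\log K}{\lambda}+\frac{P_T^{(k)}}{1-C},$$
which is the claimed bound. ∎

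### A.2 Proof of Theorem 2.3.

Partition $[K]$ into $J\le\lceil2K/q\rceil$ batches, each of size at most $\max(1,q-1)$. The algorithm proceeds in stages $j=0,1,\dots$. Each stage consists of one trial for each batch.

In a trial, start a fresh cyclic iteration $U_t^i$ for every $i$ in the batch. Also start a fresh copy of Hedge, with $\lambda=1$ and losses $\ell_{t,i}=\|U_t^i-\Phi_t(U_t^i)\|^2$. Predict $Z_t=\sum_ip_{t,i}U_t^i$. This uses at most $q$ points, because for $q=1$ the prediction is the only iterate. A trial in stage $j$ ends once its sum of $\hat\ell_t$ exceeds $2^jD^2$.

By (1),
$$(1-C)^2\|U_t^i-Z_t^\star\|^2\le\ell_{t,i}\le4\|U_t^i-Z_t^\star\|^2.$$
The left inequality and convexity give $(1-C)^2\tau_T\le\sum_{t\le T}\hat\ell_t$.

Fix $T$ and $k$. By the right inequality, (2) and (5), a trial whose batch contains $k$ accumulates, up to time $T$, at most
$$H=\frac{8P_T^{(k)}}{(1-C)^2}+\frac{8KD^2}{1-C}+2D^2\log K .$$
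Let $j^\star$ be the least integer with $2^{j^\star}D^2\ge H$. Then $j^\star\ge0$ and $2^{j^\star}D^2<2H$. The algorithm does not get past stage $j^\star$ by time $T$.

Each trial in stage $j$ accumulates at most $2^jD^2+D^2\le2^{j+1}D^2$. Therefore
$$(1-C)^2\tau_T\le J\,2^{j^\star+2}D^2\le8JH,$$
which gives coefficient $64J(1-C)^{-4}$. ∎

## Appendix B. Proofs for Section 3.2.

### B.1 Proof of Lemma 3.2.

By Bertrand's postulate, for large $K$ there is a prime $M\in[K^{1/3}/18,K^{1/3}/9]$. Put $m=\lceil\sqrt M\rceil$ and $N=9mM$. Let $S$ consist of the integers
$$k_u=N^2+Nu+(u^2\bmod M),\qquad0\le u<M.$$
They are distinct, and each is less than $2N^2\le648M^3\le K$.

Suppose $\sum_{l=1}^3\alpha_lk_{u_l}=0$, where the $u_l$ are distinct and $|\alpha_l|\le3m$. Then $N^2E_0+NE_1+E_2=0$, where
$$E_0=\sum_l\alpha_l,\qquad E_1=\sum_l\alpha_lu_l,\qquad E_2=\sum_l\alpha_l(u_l^2\bmod M).$$
Since $|E_1|,|E_2|<N$, divisibility by $N$ gives $E_2=0$, then $E_1=0$, and then $E_0=0$.

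The determinant of this linear system in $\alpha$ is congruent modulo $M$ to a nonzero Vandermonde determinant. It is therefore nonzero, and $\alpha=0$. ∎

### B.2 Proof of Lemma 3.3.

Put $r=\lceil\log_2M\rceil$, so that $1\le r<M$. Define
$$a=\min_{J\subseteq S,\ |J|=r}\ \max_{i\notin J}\ \min_{j\in J}X_{ij},$$
and let $J_0$ attain the minimum. Every $k\notin J_0$ has some $j\in J_0$ with $X_{kj}\le a$.

Say that $i$ *covers* $j$ if $i\ne j$ and $X_{ij}\ge a$. By the definition of $a$, for each set of $r$ elements there is a single $i$ that covers all of them. The same then holds for smaller sets.

Let $U\subseteq S$ be nonempty, and let $U_i$ be the part of $U$ covered by $i$. Every $r$-tuple from $U$ lies in some $U_i^r$, so $|U|^r\le\sum_{i\in S}|U_i|^r$. Hence some $i$ covers at least $M^{-1/r}|U|\ge|U|/2$ elements of $U$.

Start with $U=S$, and repeatedly choose such an $i$ and remove the elements it covers. After at most $r+1$ choices, nothing remains. Let $Q$ be the union of $J_0$ and the chosen elements. Then $|Q|\le2r+1$, and every $k\notin Q$ has $i,j\in Q$ with $X_{kj}\le a\le X_{ik}$. ∎
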